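# The nth-Order Bias Optimality for Multi-chain Markov Decision Processes with Countable States and General Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cao and Zhang proved that policy iteration finds an $n$th-bias optimal policy in every multi-chain Markov decision process (MDP) with finitely many states and actions. We extend their theory to countable state spaces and arbitrary action sets. We assume $n+2$ drift inequalities towards a finite set, which hold automatically for finitely many states and bounded rewards.

Given the exact solution of order $n-1$, a policy iteration algorithm converges monotonically to the optimal $n$th bias whenever that bias is finite. Its limit decides whether an optimal policy exists and describes all such policies. This yields optimality conditions that are both necessary and sufficient.

For compact action sets and continuous data, optimal policies of every order allowed by the drift condition exist as soon as the number of recurrent classes is continuous on a nonempty set $D_k$ of optimal policies of lower order. Continuity on the whole policy space is equivalent to existence for all continuous rewards. For almost every perturbation of the reward on the finite set, a gain optimal policy is enough. With $M\ge2$ states, existence at order $M-1$ implies existence at all orders, and $M-1$ cannot be lowered.

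**Key Words:** Bias optimality, compact action sets, countable state space, multi-chain Markov decision processes, $n$th-bias optimality, policy iteration.

## 1 Introduction

This paper studies average performance (gain), bias and higher-order bias optimality when the state and action spaces may be infinite. For finite multi-chain MDPs, Cao and Zhang [2] derived the whole theory from difference formulas. Their main theorem states that policy iteration, started from an $(n-1)$th-bias optimal policy, stops at an $n$th-bias optimal one. They also showed that $n+1$ nested optimality equations are necessary and that $n+2$ are sufficient. They left countable state spaces and compact action sets for further research.

The finite theory parallels Veinott's $n$-discount optimality [15]. For infinite models the closest results are the following.

- Hordijk and Sladký [8] treat the higher orders with a chain of Lyapunov functions. They require every policy to return to one fixed state.
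- Dekker and Hordijk [4, 5] treat multi-chain models with countable states and compact action sets. Their recurrence conditions require uniform geometric recurrence, and continuity of the number of recurrent classes over all policies.
- Without such continuity, a gain optimal policy may fail to exist (Bather [1]). For finitely many states and compact action sets, Schweitzer [14] showed that the first two optimality equations are solvable exactly when gain optimal policies exist and their biases are bounded above. Wang and Atia [17] recently extended this criterion to robust MDPs. These criteria do not address the higher orders.
- Dekker [3] showed that ordinary policy iteration may miss even the optimal gain in a finite-state multi-chain model with compact action sets.

We make three contributions, all under the drift condition of Section 2. First, we give a convergent policy iteration algorithm for each order, with no topology on the actions and no further condition on the chain structure (Theorem 3). On finite models it stops, so the conclusion of [2] is recovered. Second, we replace the $(n+2)$th optimality equation by a weaker condition which makes the system necessary and sufficient (Theorem 4). Third, for compact action sets and continuous data, we need continuity of the number of classes only on the policies that are already optimal, and we do not need geometric recurrence (Theorem 5). A converse, a generic existence theorem and a sharp bound on the order at which existence can fail follow (Theorems 6–8).

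Several ideas are borrowed. The decomposition into communicating sets goes back to Bather [1]. Optimizing recurrent and transient behavior separately is the approach of Denardo [6] and of O'Sullivan and Veinott [11] for finite models. The Lyapunov chain comes from [8], and our growing action pools are a form of Kelley's cutting-plane method [9].

Section 2 defines the model. Section 3 derives the difference formulas, Section 4 the algorithm, and Section 5 the optimality equations. Section 6 treats existence. Section 7 relates the results to $n$-discount optimality, and Section 8 concludes.

## 2 Nth-Bias Optimality

The state space $S$ is finite or countable. In state $i$ the action set $A_i$ is any nonempty set. Action $a$ has reward $r(i,a)$ and transition probabilities $p_a(i,j)$. Write $p_av(i)=\sum_jp_a(i,j)v(j)$, and let $\Gamma$ be the set of state-action pairs.

As in [2], $D$ is the set of stationary deterministic policies, and $P_d$ is the transition matrix of $d$. In a formula concerning $d$, functions on $\Gamma$ are evaluated at $(i,d(i))$. The letter $\kappa$ denotes finite constants that may vary.

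The following assumption, with an integer $N\ge2$, is in force throughout.

**Assumption 1.** There are a finite nonempty set $K\subseteq S$ and functions $V_0,\dots,V_N:S\to[1,\infty)$ such that $|r(i,a)|\le\kappa V_0(i)$ and
$$V_k(i)+\sum_{j\notin K}p_a(i,j)V_{k+1}(j)\le V_{k+1}(i),\qquad (i,a)\in\Gamma,\ 0\le k<N.\tag{1}$$

If $S$ is finite and $r$ is bounded, this holds for every $N$ with $K=S$ and $V_k=1$. Geometric recurrence, $\sum_{j\notin K}p_a(i,j)V_0(j)\le\theta V_0(i)$ with $\theta<1$, gives (1) for every $N$ with $V_k=(1-\theta)^{-k}V_0$. For fixed $N$, (1) also allows return times with polynomial tails.

Let $L_k$ be the space of functions on $S$ or $\Gamma$ bounded in absolute value by a multiple of $V_k$. Put
$$\tau=\min\{l\ge1:X_l\in K\},\qquad U_dv(i)=E_i^d\sum_{l<\tau}v(X_l).$$
By (1), $V_k\le U_dV_k\le V_{k+1}$ for $k<N$, and $p_aV_k\le V_k+\max_KV_N$ for $k\ge1$. The next lemma collects standard facts and is proved in Appendix A.

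**Lemma 1.** *Let $d\in D$.*

*(a) The number $m(d)$ of recurrent classes of $d$ is finite, and the chain enters one of them almost surely. Each class $C$ meets $K$ and has a stationary law $\pi_C$. For $v\in L_{N-1}$,*
$$\pi_C(v)=\sum_{i\in K}\pi_C(i)U_dv(i),\tag{2}$$
*and the Cesàro means of $P_d^lv$ converge pointwise to the bounded function $P_d^*v(i)=\sum_C\Pr_i(\text{enter }C)\,\pi_C(v)$.*

*(b) Let $c\in L_k$, $k\le N-2$, and $P_d^*c=0$. Then $h=c+P_dh$ has a solution in $L_{k+1}$. Every solution in $L_{N-1}$ satisfies*
$$h(i)=U_dc(i)+E_i^dh(X_\tau).\tag{3}$$

*(c) If $y\in L_{N-1}$ and $\alpha=y-P_dy$ has constant sign, then $\alpha$ vanishes on the recurrent states and $y=\sum_{l\ge0}P_d^l\alpha+P_d^*y$.*

Set $r_1=r$, $r_n=0$ for $n\ne1$, and $g_{-1}^d=0$. By Lemma 1, for $0\le n\le N-1$ there is a unique $g_n^d\in L_{N-1}$ with
$$g_n^d=r_n-g_{n-1}^d+P_dg_n^d,\qquad P_d^*(g_n^d-r_{n+1})=0,\tag{4}$$
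and $g_n^d\in L_n$. This is the *$n$th bias* of $d$. In particular, $g_0^d=P_d^*r$ is the gain and $g_1^d$ is the bias. For finite $S$ these are the biases of [2].

Put $D_{-1}=D$ and $g_{-1}^*=0$. If $D_{n-1}\neq\emptyset$, define
$$g_n^*(i)=\sup_{d\in D_{n-1}}g_n^d(i),\qquad D_n=\{d\in D_{n-1}:g_n^d=g_n^*\},\qquad c_n=r_n-g_{n-1}^*.$$
Otherwise put $D_n=\emptyset$. Policies in $D_n$ are *$n$th-bias optimal*. The supremum may be infinite, or finite and not attained. We have $c_0=0$, and $c_n\in L_{n-1}$ for $n\ge1$. So (3) gives, with one constant for all $d\in D_{n-1}$,
$$g_n^d\le\kappa V_n+\max_Kg_n^d.\tag{5}$$

For $B\subseteq\Gamma$, let $B(i)=\{a:(i,a)\in B\}$ and $S(B)=\{i:B(i)\ne\emptyset\}$. We write $d\subseteq B$ if $d(i)\in B(i)$ for all $i$. A *$B$-path* is a finite sequence of states in which each step $i\to j$ has $p_a(i,j)>0$ for some $a\in B(i)$. To *route* states to a target means to choose at each of them the first action of a shortest path. The target is then reached with positive probability.

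We identify a recurrent class $C$ of a policy $d$ with the set of pairs $\{(i,d(i)):i\in C\}$, and call it a *class*. Let $\operatorname{rec}(B)$ be the union of all classes contained in $B$. If $R$ is a union of classes, every step of an $R$-path lies on a cycle. Hence $S(R)$ splits into *components*, each closed and strongly connected under $R$. Every component meets $K$.

## 3 Nth-Bias Difference Formulas

Since the optimum need not be attained, we compare a policy with a function rather than with another policy.

**Lemma 2.** *Let $n\le N-1$, $d\in D_{n-1}$ and $h\in L_{N-1}$. If $\alpha=h-c_n-P_dh$ has constant sign, then*
$$h-g_n^d=\sum_{l\ge0}P_d^l\alpha+P_d^*(h-r_{n+1}).\tag{6}$$

*Proof.* Apply Lemma 1(c) to $y=h-g_n^d$ and use (4). □

The information passed from one order to the next consists of sets $R_n\subseteq F_n\subseteq\Gamma$ and a function $u_n\in L_n$. We say that **property $(I_n)$** holds if $D_{n-1}\neq\emptyset$, $R_n$ is a union of classes, and:

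(i) every class $C\subseteq F_n$ has $\pi_C(c_n)\le0$, with equality if and only if $C\subseteq R_n$;

(ii) $D_{n-1}$ consists of the policies $d\subseteq F_n$ all of whose classes lie in $R_n$;

(iii) $u_n=c_n+p_au_n$ on $R_n$.

Property $(I_0)$ holds with $F_0=\Gamma$, $R_0=\operatorname{rec}(\Gamma)$ and $u_0=0$. In the rest of this section and in Section 4, we assume $(I_n)$ and $0\le n\le N-2$.

**Theorem 1.** *Suppose that $h,w\in L_{N-1}$ satisfy*
$$\alpha(i,a):=h(i)-c_n(i,a)-p_ah(i)\ge0\quad\text{on }F_n,\tag{7}$$
$$\beta(i,a):=h(i)+w(i)-r_{n+1}(i,a)-p_aw(i)\ge0\quad\text{on }R_n.\tag{8}$$
*Then $g_n^d\le h$ for every $d\in D_{n-1}$. Equality holds if and only if $\alpha$ vanishes on all pairs of $d$ and $\beta$ vanishes on all classes of $d$. Moreover, (7) alone implies*
$$\operatorname{rec}\{(i,a)\in F_n:\alpha(i,a)=0\}=R_n.\tag{9}$$

*Proof.* Each class $C$ of $d$ lies in $R_n$, and $\pi_C(h-r_{n+1})=\pi_C(\beta)\ge0$. Both terms on the right of (6) are thus nonnegative, and they vanish exactly in the stated case. For any class $C\subseteq F_n$ we have $\pi_C(\alpha)=-\pi_C(c_n)$, so (9) follows from (i). □

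There are two ways to improve a policy without leaving $D_{n-1}$.

**Theorem 2.** *Let $d,f\in D_{n-1}$.*

*(a) Let $d\vee f$ use $f$ where $g_n^f>g_n^d$, and $d$ elsewhere. Then $d\vee f\in D_{n-1}$ and $g_n^{d\vee f}\ge\max(g_n^d,g_n^f)$.*

*(b) Let $d'\subseteq F_n$ satisfy $c_n+P_{d'}g_n^d>g_n^d$ at every state where it differs from $d$. Then $d'\in D_{n-1}$ and $g_n^{d'}\ge c_n+P_{d'}g_n^d\ge g_n^d$.*

*Proof.* In (a), put $d'=d\vee f$ and $h=\max(g_n^d,g_n^f)$. In (b), put $h=g_n^d$. In both cases $\alpha=h-c_n-P_{d'}h\le0$. Let $C$ be a class of $d'$. Since $\pi_C(\alpha)=-\pi_C(c_n)\ge0$, we have $\alpha=0$ on $C$ and $C\subseteq R_n$. Thus $d'\in D_{n-1}$.

In (b), $\alpha=0$ on $C$ means that $C$ is a class of $d$.

In (a), suppose that $h(i)=g_n^d(i)$ for some $i\in C$. Then $d'(i)=d(i)$, and $\alpha(i)=0$ forces $h=g_n^d$ at every successor of $i$. Repeating the argument, $C$ is a class of $d$ on which $h=g_n^d$. If there is no such $i$, then $C$ is a class of $f$ on which $h=g_n^f$.

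In every case (4) gives $\pi_C(h-r_{n+1})=0$. Now (6) yields $g_n^{d'}\ge h-\alpha$. □

## 4 Policy Iteration Algorithms

The steps in Theorem 2 create no new classes. The finite algorithm of [2] creates them by breaking exact ties, but with infinitely many actions the required ties may appear only in the limit. We therefore search for better classes with a second policy, which moves inside $R_n$. There the ties are exact, by (iii).

Fix a component $E$ of $R_n$, a state $s\in K\cap E$, and the reward $q=r_{n+1}-u_n\in L_n$. Let $Q_0\subseteq R_n$ consist of one policy on $E$ and finitely many further pairs, chosen so that $Q_0$-paths join any two states of $K\cap E$. A *pool* is obtained by adding to $Q_0$ finitely many pairs of $R_n$ over $E$. It contains finitely many policies on $E$.

On a pool $Q$ we run the usual multi-chain policy iteration for the gain [7]. For the current policy $f$, compute $\gamma=P_f^*q$ and the solution of $w=q-\gamma+P_fw$ with $P_f^*w=0$. Wherever possible, switch to an action $a\in Q(i)$ for which
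$$\big(p_a\gamma(i),\ q(i,a)+p_aw(i)\big)>\big(\gamma(i),\ \gamma(i)+w(i)\big)$$
in the lexicographic order. When no switch is possible, stop and subtract $w(s)$ from $w$.

**Lemma 3.** *The gain never decreases in this procedure, and the procedure stops. The final $\gamma$ is constant on $E$, and*
$$q(i,a)+p_aw(i)\le\gamma+w(i)\tag{10}$$
*on $Q$. Moreover, $|\gamma|\le\kappa$ and $|w|\le\kappa V_{n+1}$, with $\kappa$ independent of the pool.*

*Proof.* Termination is proved as in [2]. Let primes denote the next policy, and put $\delta=q+P'w-\gamma-w$. Since $P'\gamma\ge\gamma$, Lemma 1(c) gives $P'^*\gamma\ge\gamma$, and $P'\gamma=\gamma$ on the recurrent states of $f'$. On those states $\delta\ge0$. Hence $\gamma'=P'^*(\gamma+\delta)\ge\gamma$.

If $\gamma'=\gamma$, then $P'\gamma=\gamma$, so $\delta\ge0$, $\delta\ne0$ and $P'^*\delta=0$. The classes of $f'$ are then classes of $f$, so $P'^*w=0$. Lemma 1(c) gives $w'-w\ge\delta$. Thus no policy is repeated.

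At termination $p_a\gamma\le\gamma$ on $Q$, so the set where $\gamma$ is minimal is closed under $Q$. Since $\gamma(i)=E_i^f\gamma(X_\tau)$, this set meets $K\cap E$. It therefore contains $K\cap E$, and the same identity shows that $\gamma$ is constant. Now (10) is the stopping condition.

The bound on $\gamma$ follows from (2). So $|q-\gamma|\le\kappa_1V_n$ for all pools. By (3),
$$|w(i)-E_i^fw(X_\tau)|\le\kappa_1V_{n+1}(i).\tag{11}$$
Let $s'$ minimize $w$ on $K\cap E$. Then $y=w-w(s')+\kappa_1V_{n+1}$ is nonnegative, and $y(s')=\kappa_1V_{n+1}(s')$. For $(i,a)\in Q_0$ and $j\in E$, (10) gives
$$p_a(i,j)y(j)\le y(i)+\kappa_1\big(V_n(i)+p_aV_{n+1}(i)\big).$$
Apply this along a fixed finite family of $Q_0$-paths joining the states of $K\cap E$. It bounds $y$ on $K\cap E$ independently of $Q$. Since $w(s)=0$, it also bounds $|w|$ there, and (11) completes the proof. □

Number the states, and fix positive numbers $\varepsilon_t\to0$. In round $t$ we add to the pool one action of $R_n(i)$ at each of the first $t+1$ states $i$ of $E$ (at all states, if $E$ has fewer). Either of two rules may be used.

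- *Greedy rule.* Add an action that maximizes $q(i,a)+p_aw(i)$ to within $\varepsilon_t$. This rule is allowed when
$$\inf_{H\subseteq S\text{ finite}}\ \sup_{a\in A_i}\sum_{j\notin H}p_a(i,j)V_{N-1}(j)=0\quad\text{for every }i.\tag{12}$$
Condition (12) holds if $S$ is finite or all $A_i$ are finite.
- *Dense rule.* Add the next term of a fixed sequence in $R_n(i)$ whose vectors $(r(i,a),p_a(i,\cdot))$ are dense among those of $R_n(i)$, in $\mathbb R\times\ell^1(V_{N-1})$. This space is separable, so the rule is always available.

The **$n$th-Bias Optimality Policy Iteration Algorithm** is as follows.

1. Select any $d_0\in D_{n-1}$. On each component of $R_n$, select a pool $Q_0$ and a policy $f_{-1}$ in it. Set $t=0$.
2. (Class improvement) On each component, run the procedure of Lemma 3 from $f_{t-1}$ to obtain $f_t,\gamma_t,w_t$. Outside $S(R_n)$ put $f_t=d_0$ and $w_t=0$.
3. (Policy evaluation) Put $d=d_t\vee f_t$ and compute $g_n^d$.
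4. (Policy improvement) At each state where some $a\in F_n(i)$ has $c_n(i,a)+p_ag_n^d(i)>g_n^d(i)$, switch to such an action, within $\varepsilon_t$ of the supremum. Keep $d$ elsewhere. Call the result $d_{t+1}$.
5. Enlarge the pools, increase $t$ by 1, and return to step 2.

Write $h_t=g_n^{d_t}$. If $(h_t,w_t)$ satisfies (7) and (8), then $d_t\in D_n$ by Theorem 1 and one may stop. In the analysis we let the algorithm continue.

**Theorem 3.** *Let Assumption 1 and $(I_n)$ hold, with $0\le n\le N-2$. Every $d_t$ lies in $D_{n-1}$, and $h_t$ is nondecreasing in $t$.*

*(a) If $\max_Kh_t\to\infty$, then $g_n^*$ is infinite at some state and $D_n=\emptyset$.*

*(b) Otherwise $h_t\uparrow g_n^*\in L_n$ pointwise. The sequence $w_t$ has pointwise limit points. Each of them, $w$, lies in $L_{n+1}$, and $(g_n^*,w)$ satisfies (7) and (8).*

*(c) In case (b), put*
$$F_{n+1}=\{(i,a)\in F_n:\alpha=0\},\quad R_{n+1}=\operatorname{rec}\{(i,a)\in R_n:\beta=0\},\quad u_{n+1}=w.$$
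*Then $D_n$ consists of the policies $d\subseteq F_{n+1}$ all of whose classes lie in $R_{n+1}$. It is nonempty if and only if an $F_{n+1}$-path leads from every state to $S(R_{n+1})$. In that case $(I_{n+1})$ holds.*

*(d) If $S$ and all $A_i$ are finite, the stopping test is met after finitely many rounds.*

*Proof.* By (ii), $f_t\in D_{n-1}$. By (iii) and uniqueness in (4), applied on each component, $g_n^{f_t}=u_n+\gamma_t$ on $S(R_n)$. Theorem 2 now shows that $d_{t+1}\in D_{n-1}$, that $h_{t+1}\ge h_t$, and that
$$h_{t+1}\ge u_n+\gamma_t\ \text{ on }S(R_n),\qquad h_{t+1}\ge c_n+p_ah_t-\varepsilon_t\ \text{ on }F_n.\tag{13}$$
Part (a) is immediate, since $K$ is finite.

(b) By (5) and $h_t\ge h_0$, the limit $h$ of $h_t$ lies in $L_n$. The second inequality in (13) gives (7).

By Lemma 3, $\gamma_t$ increases to a finite limit $\gamma$ on each component, and $w_t$ has pointwise limit points, all in $L_{n+1}$. Let $w_t\to w$ along a subsequence. By dominated convergence, $(\gamma,w)$ satisfies (10) at every pair that ever enters a pool.

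Under the dense rule, (10) extends to $R_n$ by continuity. Under the greedy rule, fix $(i,a)\in R_n$, and let $a_t$ be the action added at $i$ in round $t$. Then
$$q(i,a)+p_aw_t(i)\le q(i,a_t)+p_{a_t}w_t(i)+\varepsilon_t\le\gamma+w(i)+p_{a_t}(w_t-w)(i)+\varepsilon_t.$$
By (12), $p_{a_t}(w_t-w)(i)\to0$ along the subsequence. So again (10) holds on $R_n$.

Since $h\ge u_n+\gamma$ by (13), inequality (10) implies (8). Theorem 1 gives $g_n^*\le h$. The reverse inequality holds because $d_t\in D_{n-1}$.

(c) The description of $D_n$ follows from (ii) and the equality case of Theorem 1. The path condition is clearly necessary. If it holds, use actions of $R_{n+1}$ on $S(R_{n+1})$ and route all other states to this set within $F_{n+1}$. The resulting policy lies in $F_{n+1}$ by (9), and its classes lie in $R_{n+1}$.

It remains to check $(I_{n+1})$. Part (ii) has just been proved, and (iii) holds by definition. A class $C\subseteq F_{n+1}$ lies in $R_n$ by (9). Hence $\pi_C(c_{n+1})=-\pi_C(\beta)$, which gives (i).

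(d) The pools and the functions $h_t$ increase and take finitely many values, so they are eventually constant. Then $f_t$ and $w_t$ are eventually constant too, and (b) applies. □

Starting from $(I_0)$, Theorem 3 shows that $(I_n)$ holds whenever $D_{n-1}\neq\emptyset$ and $n\le N-1$. It is therefore not an additional hypothesis. For $n\le N-2$, at most $n+1$ runs, each followed by a passage to the limit, produce $D_n$ or show that it is empty.

## 5 Bias Optimality Equations

Given functions $g_0,\dots,g_n$, put $g_{-1}=0$ and $B_0=\Gamma$. The first $n+1$ bias optimality equations of [2] are
$$g_{k-1}(i)+g_k(i)=\max_{a\in B_k(i)}\{r_k(i,a)+p_ag_k(i)\},\qquad k=0,\dots,n,\tag{14}$$
where $B_{k+1}$ is the set of maximizing pairs. In place of the next equation we require only
$$g_n(i)+w(i)\ge r_{n+1}(i,a)+p_aw(i),\qquad(i,a)\in\operatorname{rec}(B_{n+1}).\tag{15}$$

**Theorem 4.** *Let Assumption 1 hold and $0\le n\le N-2$. A policy $d$ is $n$th-bias optimal if and only if there are $g_0,\dots,g_n,w\in L_{N-1}$ satisfying (14) and (15), with $d\subseteq B_{n+1}$ and with equality in (15) on the classes of $d$. In that case $g_k=g_k^*$ for all $k\le n$.*

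*Proof.* If $d\in D_n$, apply Theorem 3 at orders $0,\dots,n$. It gives the required functions, with $g_k=g_k^*$ and $B_k=F_k$. Inequality (15) is (8), because $\operatorname{rec}(F_{n+1})=R_n$ by (9).

Conversely, let $k\le n$, and suppose we know that $d\in D_{k-1}$ and $g_j=g_j^*$ for $j<k$. Then $(I_k)$ holds and $B_k=F_k$. By (14), $h=g_k$ satisfies (7) at order $k$. So $R_k=\operatorname{rec}(B_{k+1})$ by (9).

Therefore (8) holds, with second function $g_{k+1}$ if $k<n$ and $w$ if $k=n$. Policy $d$ meets the equality conditions of Theorem 1. Hence $g_k^d=g_k=g_k^*$ and $d\in D_k$. Induction on $k$ completes the proof. □

The restriction to $\operatorname{rec}(B_{n+1})$ is essential. In the example of Theorem 8, every policy is $n$th-bias optimal, yet the first $n+2$ equations have no solution.

## 6 Existence of Optimal Policies

In this section we add the usual continuity assumption.

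**Assumption 2.** Each $A_i$ is a compact metric space, $r(i,a)$ and $p_a(i,j)$ are continuous in $a$, and (12) holds.

Given the other conditions, (12) follows from Dini's theorem if $p_aV_{N-1}(i)$ is continuous in $a$. The set $D$ is compact and metrizable under pointwise convergence. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $d_t\to d$.*

*(a) If $y_t\le\kappa V_{N-1}$ and $y_t\to y$ pointwise in $[-\infty,\infty)$, then $\limsup P_{d_t}y_t\le P_dy$. If also $y_t\ge-\kappa V_{N-1}$, then $P_{d_t}y_t\to P_dy$.*

*(b) Let $\pi_t$ be the law of a class of $d_t$. There are a subsequence and a stationary law $\pi$ of $d$ such that $\pi_t(v)\to\pi(v)$ for every $v\in L_{N-2}$ that is continuous in the action.*

By (a), the sets $F_n(i)$ are closed. We next show that a vanishing leak between two optimal classes makes $m$ discontinuous on $D_{n-1}$ itself.

**Lemma 5.** *Assume $(I_n)$. Let $d_t\to d$, with $d_t,d\subseteq F_n$. Let $C,C'\subseteq R_n$ be distinct classes of $d$, and suppose that every $d_t$ has a path from $C$ to $C'$. Then there are $e,e_t\in D_{n-1}$ such that:*

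- *$e_t\to e$, and $e_t$ differs from $e$ at exactly one state $i_t\in C$;*
- *$C$ is a class of $e$, and the classes of $e_t$ are those of $e$ other than $C$.*

*Proof.* Let $Z\supseteq C'$ be the set of states from which an $F_n$-path avoiding $C$ leads to $C'$. Fix $f\in D_{n-1}$. Let $e$ equal $d$ on $C\cup C'$, route $Z\setminus C'$ to $C'$ along such paths, and equal $f$ elsewhere.

Take a path of $d_t$ from $C$ to $C'$, and let $i_t$ be its last state in $C$. The next state lies in $Z$. Obtain $e_t$ from $e$ by using $d_t(i_t)$ at $i_t$. Since $d_t\to d$ and $d=e$ on $C$, we have $e_t\to e$.

Under both $e$ and $e_t$, every state of $Z$ leads to the closed set $C'$. So $C'$ is the only class meeting $Z$. The set $C$ is a class of $e$. Under $e_t$, every state of $C$ leads to $i_t$ and then to $C'$, and is transient. All remaining classes avoid $C\cup Z$, so they are classes of $f$ common to $e$ and $e_t$. By (ii), both policies lie in $D_{n-1}$. □

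**Theorem 5.** *Let Assumptions 1 and 2 hold. Suppose that, for some $k\ge-1$, the set $D_k$ is nonempty and the restriction of $m$ to $D_k$ is continuous. Then $D_n\ne\emptyset$ for $k<n\le N-2$. At each of these orders, every limit point of the policies $d_t$ generated by the algorithm is $n$th-bias optimal.*

*Proof.* By induction, we may assume that $D_{n-1}\subseteq D_k$ is nonempty. Then $m$ is continuous on $D_{n-1}$. Pass to a subsequence with $d_t\to d$, and note that $d\subseteq F_n$.

*Step 1.* We claim that every class $C\subseteq R_n$ of $d$ satisfies
$$\pi_C(h_s-r_{n+1})\le0\qquad\text{for all }s.\tag{16}$$
Let $\pi_t$ be the law of a class of $d_t$ that can be reached from $C$ under $d_t$. Let $\pi$ be a limit given by Lemma 4(b). We have $\pi_t(c_n)=0$. For $s\le t$ we also have $\pi_t(h_s-r_{n+1})\le\pi_t(h_t-r_{n+1})=0$. Therefore
$$\pi(c_n)=0,\qquad\pi(h_s-r_{n+1})\le0\quad\text{for all }s.$$

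The law $\pi$ is a mixture of finitely many class laws of $d$. By (i), all classes with positive weight lie in $R_n$. Since $h_s$ increases with $s$, one of them, say $C'$, satisfies (16) for all $s$.

For large $t$ in the subsequence, $\pi_t$ gives positive mass to a state of $C'$. So $d_t$ has a path from $C$ to $C'$. If $C'\ne C$, Lemma 5 contradicts the continuity of $m$. Hence $C'=C$, which proves (16).

*Step 2.* We show that $\mu_t=\max_Kh_t$ is bounded. Suppose that $\mu_t\to\infty$. By (5), $y_t=h_t-\mu_t\le\kappa V_n$. Along a further subsequence, $y_t\to y$ pointwise in $[-\infty,\infty)$, and $y=0$ at some state of $K$.

Since $y_t=c_n+P_{d_t}y_t$, Lemma 4(a) gives $y\le c_n+P_dy$. Thus the nonempty set $\{y>-\infty\}$ is closed under $d$ and contains a class $C$. For $i\in C$,
$$y(i)\le\sum_{l<T}P_d^lc_n(i)+\kappa P_d^TV_n(i).$$
The Cesàro means of $P_d^lV_n(i)$ converge, so $P_d^TV_n(i)/T\to0$. Dividing by $T$ gives $\pi_C(c_n)\ge0$, and hence $C\subseteq R_n$. But $h_t\uparrow\infty$ on $C$. By monotone convergence, this contradicts (16).

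*Step 3.* Theorem 3(b) now gives $h_t\uparrow g_n^*$. Lemma 4(a) gives $g_n^*=c_n+P_dg_n^*$. Every class of $d$ therefore has $\pi_C(c_n)=0$, so it lies in $R_n$, and $d\in D_{n-1}$. By (6) and (16),
$$g_n^*-g_n^d=P_d^*(g_n^*-r_{n+1})\le0.$$
Thus $d\in D_n$. □

The case $k=-1$ is a condition on the transition law alone. It cannot be weakened if all rewards are to be covered.

**Theorem 6.** *Fix a transition law satisfying Assumptions 1 and 2 with $N\ge3$. The following are equivalent.*

*(a) The function $m$ is continuous on $D$.*

*(b) For every continuous reward in $L_0$, $D_n\ne\emptyset$ for all $n\le N-2$.*

*(c) For every bounded continuous reward, $D_1\ne\emptyset$.*

*Proof.* Theorem 5 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails, so that $d_t\to d$ with $m(d_t)\ne m(d)$.

Choose a state $s_C$ in each class $C$ of $d$. For large $t$, every state of $K$ leads to some $s_C$ under $d_t$, because finitely many paths of $d$ persist. Hence every class of $d_t$ contains some $s_C$. If $d_t$ had no path between distinct classes of $d$, each $s_C$ would lie in its own class of $d_t$, giving $m(d_t)=m(d)$. So Lemma 5 applies with $n=0$ along a subsequence. It provides $C$, $e$, $e_t$ and $i_t$.

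Put $a_t=e_t(i_t)$. Let $\nu_t<\infty$ be the expected number of visits to the transient state $i_t$ under $e_t$, starting from $s_C$. We need a continuous $z:\Gamma\to[0,1]$ that vanishes exactly on the pairs of $e$ and has $\nu_tz(i_t,a_t)\to0$ along a subsequence.

Take $z(i,a)=\phi_i(\operatorname{dist}(a,e(i)))$, with $\phi_i$ continuous and zero only at $0$. If a subsequence has distinct states $i_t$, each $\phi_i$ must be made small at one point at most. Otherwise take a subsequence with $i_t=i$ and $\operatorname{dist}(a_t,e(i))$ strictly decreasing to zero, and interpolate linearly between sufficiently small positive values.

Now set
$$r(i,a)=\mathbf 1_C(i)-p_a\mathbf 1_C(i)-z(i,a).$$
Every policy $f$ has gain $-P_f^*z\le0$. So $g_0^*=0$ and $e,e_t\in D_0$. For $f\in D_0$, formula (6) with $h=\mathbf 1_C$ gives
$$g_1^f=\mathbf 1_C-P_f^*\mathbf 1_C-\sum_{l\ge0}P_f^lz.$$
In particular, $g_1^{e_t}(s_C)=1-\nu_tz(i_t,a_t)\to1$, so $g_1^*(s_C)=1$.

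A policy attaining this value would incur no penalty $z$ from $s_C$. It would then agree with $e$ on $C$ and stay in $C$, so its bias at $s_C$ would be $0$. Hence $D_1=\emptyset$. □

For a typical reward, no condition on the chain structure is needed beyond the existence of a gain optimal policy. The proof uses the familiar fact that a convex value function is differentiable almost everywhere. Generic uniqueness in finite-state MDPs is studied in [10].

**Theorem 7.** *Let Assumptions 1 and 2 hold. For $x\in\mathbb R^K$, add $x(i)$ to the reward at each state $i\in K$. For Lebesgue-almost every $x$, if $D_0\ne\emptyset$ then $D_n\ne\emptyset$ for all $n\le N-2$. If a $\Gamma$-path leads from every state to every other state, then $D_0\ne\emptyset$ for every $x$.*

*Proof.* For $i\in K$, the value $g_0^*(i)$ is the supremum over $d$ of the affine functions
$$x\mapsto P_d^*r(i)+\sum_{j\in K}P_d^*(i,j)x(j).$$
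It is finite by (2), and convex. So for almost every $x$, these finitely many functions are all differentiable.

At such an $x$, every $d\in D_0$ has $P_d^*(i,j)=\partial g_0^*(i)/\partial x(j)$ for $i,j\in K$. This $K\times K$ matrix has rank $m(d)$, because each class meets $K$. Thus $m$ is constant on $D_0$, and Theorem 5 applies.

The last assertion is Bather's [1] when $S$ is finite. In general, choose classes whose mean rewards tend to the supremum over all classes. By compactness and Lemma 4(b), some stationary law attains this supremum, and hence so does some class. Routing all other states to that class gives a gain optimal policy. □

For finitely many states we can say exactly how late existence may fail.

**Theorem 8.** *Let $S$ have $M\ge2$ states and let Assumption 2 hold. If $D_{M-1}\ne\emptyset$, then $D_n\ne\emptyset$ for all $n$. For every $M\ge2$ there is such a model with $D_{M-2}=D$ and $D_{M-1}=\emptyset$.*

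*Proof.* Assumption 1 holds for every $N$. If $m=1$ throughout $D_{M-1}$, apply Theorem 5.

Otherwise take $d\in D_{M-1}$ with $m(d)\ge2$. We use Veinott's dimension argument [16]. The matrix $P_d-I$ is invertible on $\ker P_d^*$, which has dimension at most $M-2$. For $k\ge1$, the vector $g_k^d$ lies in this space and equals $(P_d-I)g_{k+1}^d$. By the Cayley–Hamilton theorem, $g_2^d,\dots,g_{M-1}^d$ span all $g_k^d$ with $k\ge1$.

For $f\in D_{M-1}$, (4) gives $(P_f-P_d)g_k^d=0$ for $2\le k\le M-1$, and hence for all $k\ge1$. So the biases of $d$ solve all the Poisson equations of $f$. Each of these equations implies the normalization of the preceding bias. All policies in $D_{M-1}$ thus have the same biases, and $D_n=D_{M-1}$ for $n\ge M-1$.

For the example, put $n=M-2$. State $0$ is absorbing with reward $0$. Only state $1$ has a choice, $a\in[0,a_0]$, where $a_0>0$ is small.

If $n=0$, state $1$ earns $a$, moves to $0$ with probability $a^2$, and otherwise stays. Every gain is zero, and the bias at state $1$ is $1/a$ for $a>0$.

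If $n\ge1$, take a positive stochastic matrix $P$ on $\{1,\dots,n+1\}$ with distinct real eigenvalues $1,\lambda_1,\dots,\lambda_n$. A suitable small symmetric perturbation of the uniform matrix will do. Let $\varphi_j$ be an eigenvector for $\lambda_j$, and put
$$\bar r=\sum_{j=1}^n\varphi_j,\qquad\psi_k=(-1)^{k-1}\sum_{j=1}^n(1-\lambda_j)^{-k}\varphi_j.$$
The chain $(P,\bar r)$ has gain zero and biases $\psi_k$. By the Vandermonde determinant, $\mathbf 1,\psi_2,\dots,\psi_{n+1}$ form a basis. So there is a unique row vector $\delta_a$ with
$$\delta_a\mathbf 1=-a^2,\qquad\delta_a\psi_k=0\ \ (2\le k\le n),\qquad\delta_a\psi_{n+1}=a.$$
Under action $a$, state $1$ uses the row $P(1,\cdot)+\delta_a$, moves to $0$ with probability $a^2$, and earns $\bar r(1)-\delta_a\psi_1$. The other states use $P$ and $\bar r$.

Extend $\psi_k$ by zero at state $0$. Then (4) shows that every policy has gain zero and biases $\psi_1,\dots,\psi_n$. Thus $D_n=D$. For $a>0$, the expected number of visits to state $1$ from itself is $1/a^2$. By (6), the $(n+1)$th bias there is $\psi_{n+1}(1)+1/a$. This is unbounded, so $D_{n+1}=\emptyset$. □

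Suppose that the first $n+2$ equations had a solution in this example. By Theorem 4 it would have $g_k=g_k^*$ for $k\le n$. Then (6) would give $g_{n+1}^d\le2\max|g_{n+1}|$ for every $d$, which is false. This proves the claim at the end of Section 5.

## 7 Discussions

So far we have compared stationary policies, as in [2]. Under Assumption 2 the optimal policies are also $(n-1)$-discount optimal against each history-dependent randomized policy $\sigma$. For $\rho>0$, put $\lambda=1/(1+\rho)$ and
$$J_\rho^\sigma(i)=E_i^\sigma\sum_{l\ge0}\lambda^{l+1}r(X_l,a_l).$$

**Theorem 9.** *Let Assumptions 1 and 2 hold, and let $d\in D_n$ with $0\le n\le N-2$. For every policy $\sigma$ and every state $i$,*
$$\liminf_{\rho\downarrow0}\rho^{1-n}\big[J_\rho^d(i)-J_\rho^\sigma(i)\big]\ge0.$$

The proof is in Appendix C.

Theorems 5 and 9 recover existence at every finite order under the recurrence conditions of Dekker and Hordijk [5]. Those conditions give (1) for every $N$, together with the case $k=-1$ of Theorem 5. If $K$ is a single state, as in [8], then $m=1$ and the continuity hypothesis is automatic. The cases $k\ge0$ lie outside both settings, and Theorem 7 shows how often they apply. Dekker and Hordijk also prove Blackwell optimality, which we do not claim under Assumption 1.

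The algorithm has two limitations in infinite models. We give no rate of convergence, and order $n+1$ needs the exact limit of order $n$ as its input. For infinite $S$, policy evaluation and improvement are themselves operations on infinitely many states.

## 8 Conclusion

Under a finite chain of drift inequalities, the difference formula approach gives policy iteration, exact optimality conditions and an existence test for $n$th-bias optimality with countable states and arbitrary action sets. For compact action sets and continuous data, existence within the range $n\le N-2$ can first fail at order $n$ only if the number of recurrent classes is discontinuous on $D_{n-1}$. Rates of convergence, and models in which some policies are unstable, are not treated here.

## Appendix A

**The Proof of Lemma 1.**

(a) Since $E_i^d\tau\le V_1(i)$, the successive visits to $K$ form a finite Markov chain, with transition matrix $\bar P$. Its recurrent classes are the sets $C\cap K$, where $C$ runs over the classes of $d$. Finite mean excursion lengths make each $C$ positive recurrent. Formula (2) is the usual excursion formula, and $\pi_C|_K$ is invariant for $\bar P$. In particular, $\pi_C(V_{N-1})\le\max_KV_N$.

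Cesàro convergence is classical for finitely supported $v$. For a finite set $H$, put $v_H=V_{N-1}\mathbf 1_{S\setminus H}$. At most $T$ excursions from $K$ begin before time $T$, so
$$\sum_{l<T}P_d^lv_H(i)\le U_dv_H(i)+T\max_KU_dv_H.$$
By dominated convergence, $U_dv_H\to0$ pointwise as $H\uparrow S$. This extends the convergence to $L_{N-1}$.

(c) We have $\pi_C(\alpha)=0$ for every class, so $\alpha$ vanishes on it. Also $y=\sum_{l<T}P_d^l\alpha+P_d^Ty$, and the partial sums are monotone. Take Cesàro limits in $T$.

(b) By (2), the restriction of $U_dc$ to $K$ is orthogonal to every invariant measure of $\bar P$. Hence $(I-\bar P)x=U_dc|_K$ has a solution. The function $h(i)=U_dc(i)+E_i^dx(X_\tau)$ lies in $L_{k+1}$ and equals $x$ on $K$. Conditioning on the first step gives $h=c+P_dh$.

By (c), any other solution in $L_{N-1}$ differs from $h$ by a bounded function $y=P_dy$. Optional stopping gives $y(i)=E_i^dy(X_\tau)$, and (3) follows. □

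## Appendix B

**The Proof of Lemma 4.**

(a) Split $P_{d_t}y_t(i)$ into the sum over a finite set $H$ and the remainder. Pass to the upper limit in the finite sum, with the convention $0\cdot(-\infty)=0$. Bound the remainder by (12), and let $H\uparrow S$. For the second assertion, apply the first to $y_t$ and $-y_t$.

(b) Let $\hat P_f$ be $P_f$ with the columns in $K$ set to zero, so that $U_fv=\sum_l\hat P_f^lv$. By (1), $\hat P_fV_{N-1}\le V_{N-1}$. Part (a) and induction give $\hat P_{d_t}^lv\to\hat P_d^lv$ for each $l$.

The sequence $\hat P_f^lV_{N-1}$ is nonincreasing in $l$, and its sum is at most $V_N$. Therefore, uniformly in $f$,
$$\sum_{l\ge T}\hat P_f^l|v|\le\kappa\hat P_f^TV_{N-1}\le\kappa V_N/T.$$
It follows that $U_{d_t}v\to U_dv$ pointwise.

Choose a subsequence on which $\pi_t|_K\to\nu$. By (2),
$$\pi_t(v)\to\pi(v):=\sum_{i\in K}\nu(i)U_dv(i).$$
Taking $v=1$ shows that $\pi$ is a probability law. Comparing $v=\mathbf 1_{\{j\}}$ with $v(i,a)=p_a(i,j)$ shows that it is stationary for $d$. □

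## Appendix C

**The Proof of Theorem 9.**

Let $k\le n$ be the largest index such that $\sigma$, started at $i$, almost surely uses only pairs in $F_k$. Put
$$\alpha_k=g_k^*-c_k-p_ag_k^*,\qquad G=\sum_{j=0}^k\rho^{j-1}g_j^*.$$
On $F_k$ we have $\alpha_k\ge0$ and
$$r+p_aG-(1+\rho)G=\rho^kc_{k+1}-\rho^{k-1}\alpha_k.$$
Since $E\,V_N(X_l)$ grows at most linearly, the discounted sum telescopes:
$$\rho^{1-k}\big[J_\rho^\sigma(i)-G(i)\big]=E_i^\sigma\sum_{l\ge0}\lambda^{l+1}(\rho c_{k+1}-\alpha_k).\tag{17}$$
With $d$ in place of $\sigma$, the right side is an Abel mean of $c_{k+1}$. It tends to $P_d^*c_{k+1}(i)=0$.

We claim that
$$\limsup_{\rho\downarrow0}E_i^\sigma\sum_{l\ge0}\lambda^{l+1}\big(\rho c_{k+1}-\tfrac12\alpha_k\big)\le0.\tag{18}$$
We use a standard fact [12, Section 6.10; 13]. In a discounted model with compact action sets, continuous data, a weight $V$ with $p_aV\le V+\kappa$ and $p_aV$ continuous, and rewards bounded by a multiple of $V$, some stationary deterministic policy is optimal among all policies. Apply it on $F_k$ with $V=V_{N-1}$. The expectation in (18) is then at most
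$$x_\rho(c_{k+1})-x_\rho(\alpha_k)/(2\rho),\tag{19}$$
where $x_\rho=(1-\lambda)\sum_l\lambda^lP_{f_\rho}^l(i,\cdot)$ for some policy $f_\rho\subseteq F_k$.

The law $x_\rho$ is the stationary law of $f_\rho$ when the chain is restarted at $i$ with probability $1-\lambda$. Include the restart probability in the action and replace $K$ by $K\cup\{i\}$. Assumptions 1 and 2 are preserved. By Lemma 4(b), every sequence $\rho\downarrow0$ thus has a subsequence on which $x_\rho$ tends to a stationary law $x$ of a policy in $F_k$.

If $x(\alpha_k)>0$, then (19) tends to $-\infty$. Otherwise $x$ is carried by classes in $F_{k+1}$, and $(I_{k+1})$ gives $x(c_{k+1})\le0$. This proves (18).

Combining (17) and (18),
$$\liminf_{\rho\downarrow0}\rho^{1-k}\big[J_\rho^d(i)-J_\rho^\sigma(i)\big]\ge\tfrac12E_i^\sigma\sum_{l\ge0}\alpha_k\ge0.$$
For $k=n$ this is the assertion. For $k<n$, the expectation is positive by the choice of $k$. Then $J_\rho^d(i)>J_\rho^\sigma(i)$ for all small $\rho$, and the assertion follows again. □
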